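# Conditional adaptive strategies and the number of categories

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many categories a conditional adaptive strategy can handle. Every potential has a *defect* between 0 and 1. The strategy is universally conditionally consistent, in all games and for all admissible classification rules, if and only if its weighted actions are gradients of potentials whose defects add up to at most one. For $K$ categories with a common potential $P$, the condition is $\partial P(x)\cdot x\ge(1-1/K)P(x)$. Hence Assumption (B1) of Noguchi (2003) is exactly what his weights require when the number of categories is unrestricted.

## 1 Introduction

We determine how the consistency of a conditional adaptive strategy depends on the number of its categories. Suppose that every category is weighted by the gradient of a potential $P$ at its conditional average regret. We prove that universal conditional consistency (UCC) holds in all games, and for all classification rules with at most $K\ge2$ categories, if and only if

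$$\partial P(x)\cdot x\ \ge\ \Big(1-\frac1K\Big)P(x)\qquad\text{for all }x.$$

In particular, for every $K\ge2$ there is a version of conditional regret matching that always works with $K$ categories and can fail with $K+1$.

Hart and Mas-Colell (2001) treat a single category. Their potential needs only to satisfy $\partial P(x)\cdot x>0$ outside the negative orthant. They also show by example that integrability cannot be omitted from their approachability theorem. Fudenberg and Levine (1999) introduce categories that may depend on the player's current action, and combine them by a fixed point. Noguchi (2003) joins the two constructions. He proves a classwise form of UCC under his Assumption (B1), $\partial P(x)\cdot x\ge P(x)$, and conjectures that this assumption can be removed. Foster and Vohra (1999), Hart and Mas-Colell (2000), Cesa-Bianchi and Lugosi (2003), Cahn (2004) and Blum and Mansour (2007) give sufficient conditions or rates for related procedures. To our knowledge, no earlier result characterizes the weights that work, or finds a threshold in the number of categories.

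The two known conditions turn out to be the ends of one scale. Regard the potential of a category, multiplied by its count, as an energy. The fixed point allows the opponent to move energy between categories. Where (B1) fails, a period with zero payoffs increases the energy of the effective category. The opponent can therefore pass nearly all the energy to each category in turn and let it grow there. The question is whether energy can grow faster than time, and the sum of the defects decides it. Our theorem includes the critical case, allows each category its own weighted action, and does not assume that potentials exist. When its condition fails, regret persists with probability arbitrarily close to one.

Some of the ideas have precedents. The accounting identity in Lemma 1 is adapted from Noguchi (2003). Continuous-time limits of regret dynamics are used by Benaïm, Hofbauer and Sorin (2006). Loops with nonzero circulation are used against gradient descent by Soleymani, Farina and Jaillet (2026), who credit the construction to Ahunbay; there the vector field describes a deviation, while here it describes the strategy. The view of a weight as an integrating factor for coupled systems comes from thermodynamics (Carathéodory (1909)).

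Section 2 defines the strategies and the defect. Section 3 states and proves the characterization, with two lemmas deferred to the Appendix. Section 4 comments on its scope.

## 2 The Model

### 2.1 Games and classification rules

The player has a fixed finite action set $A$ with $|A|\ge2$. A *game* consists of a finite set $Y$ of opposing actions and a payoff function $u:A\times Y\to\mathbb R$. It is repeated with simultaneous moves and perfect monitoring. Let $H$ be the set of finite histories, and let $\sigma$ and $\rho$ denote behavior strategies of the player and the opponent. The regret vector at time $t$ is $g_t:=(u(b,y_t)-u(a_t,y_t))_{b\in A}$.

We write $e_a$ for the unit vectors of $\mathbb R^A$, $\mathbf 1$ for their sum, $x_+$ for the positive part of $x$, and $D:=\mathbb R^A\setminus\mathbb R^A_-$ for the set of vectors with a positive coordinate.

Let $\Gamma$ be a finite or countable set of *categories* with $|\Gamma|\ge2$. A *classification rule* is a map $\mathcal R:H\times A\to\Gamma$, not necessarily onto. The category effective at time $t$ is $\gamma_t:=\mathcal R(h_{t-1},a_t)$. Let $n_T^\gamma$ be the number of periods up to $T$ in which $\gamma$ is effective, and let $X_T^\gamma$ be the sum of the regret vectors in those periods. Put $\bar g_T^\gamma:=X_T^\gamma/n_T^\gamma$. Throughout, $0/0:=0$.

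A rule is *admissible* if the number $K_T$ of categories used up to time $T$ is $o(T)$ along every infinite history. This is the assumption of Fudenberg and Levine (1999), and it holds whenever the rule has finite range.

### 2.2 Conditional adaptive strategies

A *weighted action* is a continuous map $F:\mathbb R^A\to\mathbb R_+^A$ such that $F=0$ on $\mathbb R_-^A$ and $F(x)\cdot x>0$ on $D$. On $D$ it is the product of a weight $w:=F\cdot\mathbf 1$ and a regret-based mixed action $\Phi:=F/w$.

Fix a weighted action $F_\gamma$ for each category, and a number $q\ge1$. After a history $h_T$, put

$$W_T^\gamma:=(n_T^\gamma)^{q-1}F_\gamma(\bar g_T^\gamma),$$

which is zero for an unused category. The main case is $q=1$. Larger values cover weights based on cumulative regrets.

Write $\gamma(a):=\mathcal R(h_T,a)$. We call $\sigma$ a *conditional adaptive strategy* if, after every history, $\lambda=\sigma(h_T)$ satisfies

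$$\sum_a\lambda[a]\,W_T^{\gamma(a)}[b]=\lambda[b]\;W_T^{\gamma(b)}\cdot\mathbf 1\qquad\text{for all }b\in A.\tag{1}$$

A solution exists, since (1) describes the stationary distributions of the Markov chain that jumps from $a$ to $b$ at rate $W_T^{\gamma(a)}[b]$. If there are several solutions, any may be selected. Multiplying (1) by $u(b,y)$ and summing over $b$ shows that, against every opponent,

$$\mathbb E\big[W_T^{\gamma_{T+1}}\cdot g_{T+1}\mid h_T\big]=0.\tag{2}$$

### 2.3 Defect

A weighted action $F$ *has a potential* if $F=\partial P$ for a continuously differentiable $P:\mathbb R^A\to\mathbb R$, normalized by $P(0)=0$. We require equality, not just proportionality, so this is also a condition on the weight. Since $P(x)=\int_0^1F(sx)\cdot x\,ds$, a potential vanishes on $\mathbb R_-^A$ and is positive on $D$.

If $F_\gamma$ has a potential $P_\gamma$, define

$$Q_\gamma(x):=P_\gamma(x)-\frac1q\,\partial P_\gamma(x)\cdot x,\qquad 
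\delta_\gamma:=\max\Big\{0,\ \sup_{x\in D}\frac{Q_\gamma(x)}{P_\gamma(x)}\Big\}.$$

We call $\delta_\gamma$ the *defect* of $\gamma$. We have $Q_\gamma<P_\gamma$ on $D$ and $Q_\gamma=0$ elsewhere, so $0\le\delta_\gamma\le1$. When $q=1$, Assumption (B1) says that the defect is zero.

## 3 A characterization of universal conditional consistency

### 3.1 Definition and main result

**Definition 1** *A strategy is universally conditionally consistent for $\mathcal R$ if, against every opposing strategy, the conditional regret*

$$\mathrm{Reg}_T:=\sum_\gamma\frac{n_T^\gamma}{T}\max_b\bar g_T^\gamma[b]$$

*satisfies $\limsup_T\mathrm{Reg}_T\le0$ almost surely.*

We make two assumptions. The first is used only for necessity. It says that when all actions have the same positive regret, no single action receives all the probability.

**Assumption (C1)** *For all $\gamma$ and all $r>0$, the vector $F_\gamma(r\mathbf 1)$ has at least two positive coordinates.*

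The second is used only for sufficiency.

**Assumption (C2)** *Either $\Gamma$ is finite, or $q=1$ and only finitely many different maps occur among the $F_\gamma$.*

**Theorem** *Assume (C1) and (C2), and consider the condition*

$$\text{every }F_\gamma\text{ has a potential, and }\ \sum_{\gamma\in\Gamma}\delta_\gamma\le1.\tag{$*$}$$

*(i) If $(*)$ holds, then in every game and for every admissible rule, every conditional adaptive strategy is universally conditionally consistent.*

*(ii) If $(*)$ fails, there is $c>0$ with the following property. For every $\varepsilon>0$ there are a game, a rule with finite range, and an opposing strategy against which every conditional adaptive strategy has*

$$\Pr\big(\limsup\nolimits_T\mathrm{Reg}_T\ge c\big)\ge1-\varepsilon.$$

*The rule depends only on the player's current action and the opponent's previous action.*

When all categories share one weighted action, their defects are equal, and we obtain the following.

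**Corollary** *Let $q=1$, and let all categories use one weighted action $F$ satisfying (C1).*

*(a) For $K\ge2$, UCC holds in all games and for all rules with at most $K$ categories if and only if $F$ has a potential with $\partial P(x)\cdot x\ge(1-1/K)P(x)$ for all $x$.*

*(b) UCC holds in all games and for all rules with finitely many categories if and only if $F$ has a potential satisfying (B1). It then holds for all admissible rules.*

**Example 1.** For $0<\alpha\le2$, let $P_\alpha(x):=(1+\|x_+\|_2^2)^{\alpha/2}-1$. All these potentials generate the same mixed action, namely regret matching. The infimum of $\partial P_\alpha(x)\cdot x/P_\alpha(x)$ over $D$ is $\alpha$. Thus, for $q=1$, the potential $P_{1-1/K}$ can handle $K$ categories but not $K+1$.

**Example 2.** Let $F(x)[a]:=x_+[a]^{p-1}$ with $p>1$. The choice $q=p$ gives the usual polynomial weights on cumulative regrets. In general the defect is $\max\{0,1-p/q\}$, so the strategy can handle $K\ge2$ categories exactly when $q\le pK/(K-1)$.

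The Corollary bears on Noguchi's conjecture. With the single class $H\times A$, his weight for action $a$ is $\partial P(\bar g_T^{\gamma(a)})\cdot\mathbf 1$ times a nonnegative factor common to all actions. A solution of (1) with $F=\partial P$ and $q=1$ therefore solves his fixed point equation in every period. Hence, for potentials satisfying (C1), Assumption (B1) cannot be weakened if his theorem is to hold for all strategies defined by his weights. This conclusion concerns the weight and the mixed action together. As Example 1 shows, another weight may repair the same mixed action.

### 3.2 Proof of Theorem

Each part rests on two lemmas. For part (i), define the total energy

$$S_T:=\sum_\gamma(n_T^\gamma)^qP_\gamma(\bar g_T^\gamma),$$

and let $\mathcal B$ be a closed ball about the origin that contains all regret vectors of the game.

**Lemma 1** *Suppose that (C2) holds, every $F_\gamma$ has a potential, and the rule is admissible. Then, for every conditional adaptive strategy and every opposing strategy, almost surely*

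$$S_T=\sum_{t=1}^TQ_{\gamma_t}(\bar g_{t-1}^{\gamma_t})\big[(n_t^{\gamma_t})^q-(n_{t-1}^{\gamma_t})^q\big]+o(T^q).$$

**Proof.** By (C2), the $F_\gamma$ are uniformly bounded and equicontinuous on $\mathcal B$. A first order expansion gives, for $x,g\in\mathcal B$,

$$(n+1)^qP_\gamma\Big(x+\frac{g-x}{n+1}\Big)-n^qP_\gamma(x)=n^{q-1}F_\gamma(x)\cdot g+\big[(n+1)^q-n^q\big]Q_\gamma(x)+\text{error}.$$

The error is at most $\omega_n(n+1)^{q-1}$ in absolute value, where $\omega_n\to0$ does not depend on $x$, $g$ or $\gamma$.

Sum this identity along the play. By (2), the first terms on the right form a martingale with increments $O(t^{q-1})$. It is $o(T^q)$ almost surely, by Azuma's inequality and the Borel–Cantelli lemma. For every integer $L$, the errors add up to at most

$$T^{q-1}\Big(LK_T\sup_n\omega_n+T\sup_{n\ge L}\omega_n\Big).$$

Since $K_T=o(T)$ and $L$ is arbitrary, their sum is $o(T^q)$. ■

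The next lemma says that energy cannot sustain itself when the defects add up to at most one.

**Lemma 2** *Let $J$ be a finite set with $|J|\ge2$, and let $\delta_k>0$ satisfy $\sum_{k\in J}\delta_k\le1$. Let $N_k,E_k:[0,1]\to[0,\infty)$ be Lipschitz functions that vanish at $0$. Assume that each $N_k$ is nondecreasing and that $|E_k'|\le CN_k'$ almost everywhere, for some constant $C$. If*

$$\sum_kE_k(t)\ \le\ B(t):=\sum_k\delta_k\int_0^t\frac{E_k}{N_k}\,dN_k\qquad\text{for all }t,$$

*then $B(1)=0$.*

**Proof.** This is proved in the Appendix. ■

For part (ii) we use the following games. Fix a finite set $I\subset\Gamma$ with $|I|\ge2$, and a finite set $\mathcal M$ of positive *stakes*. An opposing action is a pair $(v,\pi)$, where

$$v\in\{0\}\cup\{\pm Me_a: a\in A,\ M\in\mathcal M\},\qquad \pi:A\to I.$$

The payoff is $u(a,(v,\pi)):=v[a]$. The map $\pi$ announces the categories for the next period: the rule is $\gamma_t:=\pi_{t-1}(a_t)$.

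Fix a constant map $\pi^0:A\to I$ and put $\pi_0:=\pi^0$. Every maneuver of the opponent will begin and end with $\pi^0$ in force. A *turn* $(v,\pi)$ consists of two periods, in which he plays $(0,\pi)$ and then $(v,\pi^0)$. The first period creates no regret and adds one to a known count.

A *state* is a list $z=(m_k,x_k)_{k\in I}$ with masses $m_k>0$ and positions $x_k\in D$. Proportional mass vectors are identified. The state of a history is $(n_T^k,\bar g_T^k)_{k\in I}$, whenever this list is a state.

We say that $z$ *leads to* $z'$ if, for every neighborhood $U'$ of $z'$, there is a neighborhood $U$ of $z$ with the following property:

> For every sufficiently large $M$ there is a constant $C$ such that, from any history of length $T$ with state in $U$, the opponent can bring the state into $U'$ at a later time with probability at least $1-C/T^2$, using only the stake $M$.

His plan must work against all conditional adaptive strategies, and the constants must not depend on the other stakes in $\mathcal M$. Concatenating plans shows that the relation is transitive.

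**Lemma 3** *A state $z=(m_k,x_k)_k$ leads to the result of either of the following operations.*

*(a) Dilution. Replace $(m_i,x_i)$ by $(\theta m_i,x_i/\theta)$, where $\theta\ge1$.*

*(b) Exchange. Let $i\ne j$. Let $\xi:[0,1]\to D$ be Lipschitz with $\xi(0)=x_i$, and let $r:[0,1]\to\mathbb R$ be continuous with $r(0)=0$. Suppose that, for all $s$, the vector $F_j(x_j+r(s)\mathbf 1)$ has at least two positive coordinates and*

$$m_i^q\int_0^sF_i(\xi)\cdot d\xi+m_j^q\int_0^{r(s)}F_j(x_j+\tau\mathbf 1)\cdot\mathbf 1\,d\tau=0.\tag{3}$$

*Replace $x_i$ by $\xi(1)$ and $x_j$ by $x_j+r(1)\mathbf 1$.*

**Proof.** This is proved in the Appendix. ■

In an exchange we call $j$ the *partner* of $i$. A state is *diagonal* if $x_k=r_k\mathbf 1$ with $r_k>0$ for every $k$. Its *energy*, computed with a specified mass vector $m$, is

$$\mathcal E:=\sum_km_k^qG_k(r_k),\qquad G_k(r):=\int_0^rF_k(\tau\mathbf 1)\cdot\mathbf 1\,d\tau.$$

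Each $G_k$ is continuous and strictly increasing on $[0,\infty)$, with $G_k(0)=0$. Under (C1), Lemma 3 has the following consequence.

**(D)** *A diagonal state leads to every diagonal state with the same masses and no greater energy.*

Indeed, diluting all categories by a common factor preserves the relative masses and lowers the energy continuously toward zero. So we may first match the energies. If the two states still differ, some $r_i$ is below its target and some $r_j$ is above its target. Exchange along the diagonal until one of the two reaches its target, and repeat.

**Lemma 4** *If (C1) holds and $(*)$ fails, then for some $I$ there are diagonal states $z^0$ and $z^1$, with the same masses, such that $z^0$ leads to $z^1$ and $\mathcal E(z^1)>\mathcal E(z^0)$.*

**Proof.** *Case 1: some $F_i$ has no potential.* Then there is a closed polygon $\xi$ with $\oint_\xi F_i\ne0$. For $\eta>0$, the closed curve

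$$\xi_\eta:=\xi+\big(\eta-\max_a\xi[a]\big)_+\mathbf 1$$

lies in $D$, and its length is bounded independently of $\eta$. Where the two curves differ, both have all coordinates at most $\eta$, so $F_i$ is uniformly small on both. Hence $\oint_{\xi_\eta}F_i\ne0$ for small $\eta$.

Join this curve to $\mathbf 1$ by a segment, which also lies in $D$, and choose the orientation suitably. We obtain a Lipschitz loop $\xi$ in $D$, based at $\mathbf 1$, with $\oint_\xi F_i<0$.

Take any $j\ne i$. Let $I=\{i,j\}$, $x_i=x_j=\mathbf 1$ and $m_j=1$. If $m_i$ is small, (3) has a continuous solution with $|r(s)|<1$ for all $s$, and $r(1)>0$. The exchange returns $i$ to $\mathbf 1$ and raises $j$, so the energy increases.

*Case 2: all potentials exist and $\sum_\gamma\delta_\gamma>1$.* Choose a finite set $I$ and points $x_k^*\in D$ such that the numbers $d_k:=Q_k(x_k^*)/P_k(x_k^*)$ are positive and have sum greater than one. Since each $d_k<1$, we have $|I|\ge2$. Choose masses with $m_k^qP_k(x_k^*)=1$. Note that $G_k(r)=P_k(r\mathbf 1)$.

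Every $x\in D$ is joined to the diagonal by a $C^1$ curve on which $P_k$ is constant. To see this, take the segment from $x$ to $(\max_ax[a])\mathbf 1$. On it $P_k\ge P_k(x)$, because $\partial P_k\ge0$. Shrink each point of the segment toward the origin until $P_k$ equals $P_k(x)$. The radial derivative of $P_k$ is positive on $D$, so the implicit function theorem gives a $C^1$ curve. By Lemma 3(b) with $r\equiv0$, category $k$ can travel along this curve in either direction while the others rest on the diagonal.

Put

$$\phi_k(\theta):=(\theta m_k)^qP_k(x_k^*/\theta)-1.$$

Then $\phi_k(1)=0$ and $\phi_k'(1)=qd_k$. Since $\sum_kd_k>1$, we can fix $\theta>1$ such that every $\phi_k(\theta)$ is positive and

$$\theta^q-1<\sum_k\phi_k(\theta)<\tfrac12.$$

Next fix $\mathcal E_0\in(1,\frac32)$ such that $\mathcal E_0+\sum_k\phi_k(\theta)>\theta^q\mathcal E_0$. With mass $m_k$ or $\theta m_k$, category $k$ can hold any energy in $(0,1]$ at a diagonal position. In particular, there is a diagonal state $z^0$ with masses $m$ and energy $\mathcal E_0$.

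Starting from $z^0$, treat each $k\in I$ once, as follows.

1. Use (D) to give $k$ energy exactly one, and share the remainder among the others.
2. Move $k$ along a level curve to $x_k^*$.
3. Dilute $k$ by $\theta$.
4. Return $k$ to the diagonal along a level curve.

The total energy, computed with the current masses, rises by $\phi_k(\theta)$. It always lies in $(1,2)$, so the first operation is always possible. At the end we have a diagonal state $z^1$ with masses $\theta m$. Its energy, computed with $m$, is $\theta^{-q}\big(\mathcal E_0+\sum_k\phi_k(\theta)\big)>\mathcal E_0$. ■

**Proof of Theorem.** *Part (i).* By (C2) and $(*)$, the set $J:=\{\gamma:\delta_\gamma>0\}$ is finite. Fix a play on which Lemma 1 holds. We claim that $S_T=o(T^q)$. Suppose instead that $S_{T_l}/T_l^q\to\ell>0$ along some sequence $T_l\to\infty$.

By the Arzelà–Ascoli theorem, we may pass to a subsequence along which, for each $k\in J$,

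$$n^k_{\lfloor tT_l\rfloor}/T_l\to\hat n_k(t),\qquad X^k_{\lfloor tT_l\rfloor}/T_l\to\hat X_k(t)$$

uniformly on $[0,1]$. The limits are Lipschitz, and $\|\hat X_k'\|$ is at most a constant times $\hat n_k'$. Put $x_k:=\hat X_k/\hat n_k\in\mathcal B$, $N_k:=\hat n_k^q$ and $E_k:=N_kP_k(x_k)$. The chain rule gives $|E_k'|\le CN_k'$ for some constant $C$.

Categories outside $J$ contribute nonnegative terms to $S_T$ and nonpositive terms to the sum in Lemma 1. Dividing by $T_l^q$ and passing to the limit therefore gives

$$\sum_{k\in J}E_k(t)\le\sum_{k\in J}\int_0^tQ_k(x_k)\,dN_k,\qquad 
\ell\le\sum_{k\in J}\int_0^1Q_k(x_k)\,dN_k.\tag{4}$$

The sums converge to these integrals because, for each $\eta>0$, the integrands converge uniformly where $\hat n_k\ge\eta$, and the remaining times contribute $O(\eta^q)$.

If $J$ is empty, (4) contradicts $\ell>0$. If $|J|\ge2$, the same contradiction follows from $Q_k\le\delta_kP_k$ and Lemma 2. If $J=\{k\}$, put

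$$p:=\sup_tP_k(x_k(t)),\qquad p':=\max\{Q_k(x):x\in\mathcal B,\ P_k(x)\le p\}.$$

The first inequality in (4) gives $p\le p'$. If $p>0$, then $p'<p$, because $Q_k<P_k$ on $D$ and $Q_k=0$ elsewhere. So $p=p'=0$, and (4) again contradicts $\ell>0$. This proves the claim.

Now fix $\varepsilon>0$. On $\{x\in\mathcal B:\max_bx[b]\ge\varepsilon\}$ the potentials have a common positive lower bound. Hence the sum of $(n_T^\gamma/T)^q$ over the categories with $\max_b\bar g_T^\gamma[b]\ge\varepsilon$ tends to zero. By (C2), so does the sum of $n_T^\gamma/T$ over those categories. Thus $\limsup_T\mathrm{Reg}_T\le\varepsilon$.

*Part (ii).* Take $I$, $z^0$ and $z^1=(m_k,r_k\mathbf 1)_k$ from Lemma 4, with $\sum_km_k=1$. We show first that the opponent can keep returning near $z^1$, and then that he can get there.

Every state sufficiently near $z^1$ leads to $z^1$. Indeed, dilutions by factors near one restore the relative masses $m$. Fix $j\in I$, and move it along a short segment to $r_j\mathbf 1$, with any other category as partner. Then move each $k\ne j$ along a short segment to $r_k\mathbf 1$, with $j$ as partner. By (C1) and continuity, these exchanges are feasible and displace the partners only slightly. The result is a diagonal state near $z^1$, whose energy exceeds $\mathcal E(z^0)$. By (D) it leads to $z^0$, and hence to $z^1$.

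Let $\mathcal C$ be a compact neighborhood of $z^1$ consisting of such states. There is $c>0$ such that $\mathrm{Reg}_T\ge c$ whenever the state lies in $\mathcal C$. By compactness, there are a stake $M$ and a constant $C$ such that, from any history of length $T$ with state in $\mathcal C$, the opponent can return to $\mathcal C$ later with probability at least $1-C/T^2$. Choose $T_1$ with $C\sum_{T\ge T_1}T^{-2}\le\varepsilon/2$. If the state lies in $\mathcal C$ at some time $T\ge T_1$, the opponent obtains infinitely many returns with probability at least $1-\varepsilon/2$.

To reach $\mathcal C$, fix $R>\max_kr_k$. In an *attempt at scale $N$*, the opponent treats each $k\in I$ as follows, using the stake $M_k:=m_kr_kN$ and the announcement $\pi\equiv k$.

1. He plays a turn with $v=-M_ke_a$, where $a$ is drawn uniformly. With probability $1/|A|$ the player chooses $a$, and $X^k$ increases by $M_k(\mathbf 1-e_a)$.
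2. He plays $v=0$ until $n^k=\lceil M_k/R\rceil$. If $N$ is large relative to the length and the regrets of the history preceding the attempt, $\bar g^k$ is now close to $R(\mathbf 1-e_a)$.
3. He plays a turn with $v=M_ke_a$. Since $F_k(x)\cdot x>0$ at $x=R(\mathbf 1-e_a)$, the player chooses an action other than $a$ with probability at least some $p_0>0$, independent of the past and of large $N$. In that event $X^k$ increases by $M_ke_a$.
4. He plays $v=0$ until $n^k=\lceil m_kN\rceil$.

He abandons the attempt as soon as one of the indicated events fails. An attempt succeeds with probability at least $(p_0/|A|)^{|I|}$. After a success, $X^k/N$ is close to $m_kr_k\mathbf 1$ and $n^k/N$ is close to $m_k$, so the state lies in $\mathcal C$.

The duration and the total regret of an attempt are bounded in terms of its scale. We may therefore choose in advance finitely many scales $T_1\le N_1<N_2<\cdots$, each large enough whatever happened in the earlier attempts. With enough scales, some attempt succeeds with probability at least $1-\varepsilon/2$. Let $\mathcal M$ consist of $M$ and the stakes of these attempts. After the first success, the opponent switches to the plan that returns to $\mathcal C$. ■

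## 4 Concluding Remark

The Theorem characterizes the strategies that are safe in all games and under all admissible rules. In a given game, the proof of part (i) uses the defects only on the ball $\mathcal B$, whereas part (ii) chooses the stakes to suit the strategy. We have not determined the exact condition for a fixed game or a fixed rule. The rule $\gamma_t=a_t$ is of particular interest, because conditional consistency for it is the absence of internal regret. There the Theorem shows that potentials with $\sum_{a\in A}\delta_a\le1$ suffice. The opponent cannot select the categories under that rule, so a weaker condition may also suffice.

## Appendix

**Proof of Lemma 2.** Suppose that $B(1)>0$. Increasing the $\delta_k$ preserves the hypothesis, so assume $\sum_k\delta_k=1$. All the functions involved are Lipschitz functions of $\sum_kN_k$. Taking this sum as the time variable and rescaling, we may assume that $\sum_kN_k(t)=t$ on $[0,1]$. We have $E_k\le CN_k$, and hence $B(t)\le Ct$.

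Where $B>0$, define the shares $s_k:=E_k/B$. They satisfy $\sum_ks_k\le1$ and

$$d\log B=\sum_k\delta_ks_k\,\frac{dN_k}{N_k}.\tag{5}$$

*Step 1: There is $\varepsilon>0$ such that $B(t)\ge\varepsilon t$ for all $t$.*

Let $0<\varepsilon<B(1)$, and suppose that the inequality fails somewhere. Then $B(t_0)=\varepsilon t_0$ for some $t_0\in(0,1)$. Since $B$ is nondecreasing, $s_k\le\min\{1,CN_k/(\varepsilon t_0)\}$ on $[t_0,1]$. Therefore

$$\int_{t_0}^1s_k\frac{dN_k}{N_k}\le\int_0^1\min\Big\{\frac1N,\frac C{\varepsilon t_0}\Big\}\,dN=\log\frac{eC}{\varepsilon t_0}.$$

Some $j$ has $N_j(t_0)\ge t_0/|J|$, and for this $j$ the integral is at most $\log(|J|/t_0)$. Integrating (5) gives

$$B(1)\le\varepsilon t_0\Big(\frac{eC}{\varepsilon t_0}\Big)^{1-\delta_j}\Big(\frac{|J|}{t_0}\Big)^{\delta_j}=(eC)^{1-\delta_j}(|J|\varepsilon)^{\delta_j}.$$

For small $\varepsilon$ this is false for every $j$. Fix such an $\varepsilon$, and put $L:=C/\varepsilon\ge1$.

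*Step 2: A bound on the motion of the shares.*

A dot will denote $t\,d/dt$, the derivative with respect to $\log t$. All derivatives are taken almost everywhere on $(0,1]$. Put $m_k:=N_k/t$ and $\nu_k:=N_k'$. Then

$$\sum_k\nu_k=1,\qquad \dot m_k=\nu_k-m_k,\qquad s_k\le Lm_k.$$

Consequently

$$\beta:=\frac{\dot B}{B}=\sum_k\delta_k\frac{s_k}{m_k}\nu_k\le L,\qquad |\dot s_k|\le L\nu_k+Ls_k.$$

Let $\Lambda:=\sum_j(1-s_j)\nu_j$. For each $j$,

$$\sum_ks_k(1-s_k)\le(1-s_j)+\sum_{k\ne j}s_k\le2(1-s_j).$$

Averaging over $j$ with weights $\nu_j$ gives $\sum_ks_k(1-s_k)\le2\Lambda$. Hence

$$\sum_k(1-s_k)|\dot s_k|\le3L\Lambda.\tag{6}$$

*Step 3: $B$ grows more slowly than time.*

Define

$$m_0:=\frac1{2L+2},\qquad f(m):=\int_0^m\frac{dz}{\max\{z,m_0\}},\qquad \bar f:=f(1)\ge1,$$

$$\underline\delta:=\min_k\delta_k,\qquad \eta:=\frac{\underline\delta}{12L\bar f},\qquad \chi(s):=1-\eta(1-s)^2.$$

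We claim that

$$\chi(s_k)f'(m_k)\ge\frac{s_k}{m_k}+\frac{1-s_k}2.\tag{7}$$

If $m_k\ge m_0$, this follows from $\chi(s)-s\ge(1-s)/2$ and $m_k\le1$. If $m_k<m_0$, the left side is at least $1/(2m_0)=L+1$, which exceeds the right side.

The function $\Psi:=\sum_k\delta_k\chi(s_k)f(m_k)$ is locally Lipschitz on $(0,1]$ and takes values in $[0,\bar f]$. Using (6), (7) and $mf'(m)\le1$, we get

$$\begin{aligned}
\dot\Psi&=\sum_k\delta_k\chi(s_k)f'(m_k)(\nu_k-m_k)+2\eta\sum_k\delta_kf(m_k)(1-s_k)\dot s_k\\
&\ge\beta+\tfrac12\underline\delta\Lambda-\sum_k\delta_k\chi(s_k)-6\eta L\bar f\Lambda\\
&=\beta-\sum_k\delta_k\chi(s_k).
\end{aligned}$$

Since $|J|\ge2$, some share is at most $1/2$. Thus $\sum_k\delta_k\chi(s_k)\le1-\kappa$, where $\kappa:=\eta\underline\delta/4>0$. Integrating with respect to $\log t$ gives

$$\log\frac{B(1)}{B(t)}\le\bar f+(1-\kappa)\log\frac1t.$$

So $B(1)\le Ce^{\bar f}t^\kappa$ for every $t\in(0,1]$. Letting $t\to0$ contradicts $B(1)>0$. ■

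**Proof of Lemma 3.** For (a), the opponent uses one period to announce $\pi\equiv i$. He then plays $v=0$ for $\lfloor(\theta-1)n_T^i\rfloor+1$ periods in category $i$, announcing $\pi^0$ in the last of them. No cumulative regret changes. The final state differs by $O(1/T)$ from the dilution of the initial state, which proves (a).

For (b), normalize $\sum_km_k=1$ and let $T$ be the starting time. Choose a compact neighborhood $\mathcal K_i\subset D$ of the curve $\xi$. Choose a compact neighborhood $\mathcal K_j$ of $\{x_j+r(s)\mathbf 1:0\le s\le1\}$ on which $F_j$ has at least two positive coordinates.

Call a turn *regular* if, at the start of its second period,

$$\bar g^k\in\mathcal K_k\quad\text{and}\quad n^k/T\in[m_k/2,\,2m_k]\qquad(k=i,j).$$

The opponent knows whether this holds when the turn begins. Write $\tilde W^k:=W^k/T^{q-1}$ for the rescaled weights in that period. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$.

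*Step 1: There is $c_0>0$, independent of $M$ and $T$, with the following property. In a regular turn, the opponent can make the expected increment of $(X^i,\Pi X^j)$ equal to any vector in $\mathbb R^A\times\mathbf 1^\perp$ of norm at most $c_0M$, without changing the other $X^k$.*

If $\pi\equiv k\in\{i,j\}$, then (1) forces $\lambda=\tilde W^k/(\tilde W^k\cdot\mathbf 1)$. The choices $v=\pm Me_a$ give $X^k$ the expected increments $\pm M(e_a-\lambda[a]\mathbf 1)$. These span $(\tilde W^k)^\perp$.

Next, for $b\in A$, let $\pi(b)=j$ and $\pi(a)=i$ for all $a\ne b$. The $b$-th equation in (1) forces

$$\lambda[b]=p_b:=\frac{\tilde W^i[b]}{\tilde W^i[b]+\sum_{a\ne b}\tilde W^j[a]}<1.$$

The choices $v=\pm Me_b$ give $(X^i,X^j)$ the expected increments

$$\pm M\big((1-p_b)e_b,\ p_b(e_b-\mathbf 1)\big).$$

These are orthogonal to $(\tilde W^i,\tilde W^j)$. For a $b$ with $\tilde W^i[b]>0$, they lie outside $(\tilde W^i)^\perp\times(\tilde W^j)^\perp$.

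The listed increments therefore span the hyperplane orthogonal to $(\tilde W^i,\tilde W^j)$. Since $\tilde W^j\cdot\mathbf 1>0$, applying $\Pi$ to the second component maps this hyperplane onto $\mathbb R^A\times\mathbf 1^\perp$. After division by $M$, the images form a finite, symmetric, spanning family. This family depends continuously on the weights, which range over a compact set. Its convex hull thus contains a ball about the origin of some fixed radius $c_0$, and randomizing over turns proves the claim. None of these expected increments depends on which solution of (1) the player selects.

*Step 2: The opponent's plan.*

Let $\Lambda\ge1$ be a Lipschitz constant of $\xi$, and assume $T\ge M$. The opponent plays $L:=\lceil\Lambda T/(c_0M)\rceil$ turns, stopping early if the next turn would not be regular. In turn $l$ he prescribes the expected increment

$$\Big(m_iT\big[\xi(l/L)-\xi((l-1)/L)\big],\ 0\Big),$$

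which has norm at most $c_0M$.

For $k=i,j$, let $\zeta_l^k$ be the value of $X^k/(m_kT)$ after $l$ turns. Its increments are $O(M/T)$, and $L=O(T/M)$. Hence the polygon through the points $\zeta^k_l$ has length bounded independently of $M$ and $T$.

By construction and by (2), the following processes, stopped when the opponent stops, are martingales starting at zero:

$$\zeta_l^i-\zeta_0^i-\xi(l/L)+\xi(0),\qquad \Pi(\zeta_l^j-\zeta_0^j),\qquad 
Z_l:=\sum_{l'\le l}\ \sum_{k=i,j}m_k\tilde W_{l'}^k\cdot(\zeta_{l'}^k-\zeta_{l'-1}^k).$$

Their increments are $O(M/T)$. Fix $\eta>0$. By the maximal form of Azuma's inequality, all three stay within $\eta$ of zero, except on an event of probability $O(\exp(-c_1\eta^2T/M))$, where $c_1>0$ is a constant. For fixed $M$ and $\eta$, this probability is at most $C/T^2$. We work outside that event.

*Step 3: The state follows the prescribed path.*

Write $o(1)$ for a quantity that tends to zero as $\eta\to0$, $U$ shrinks to $z$, $M\to\infty$ and $T/M\to\infty$, uniformly over the turns actually completed.

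The plan lasts at most $2L=o(1)\,T$ periods, so $n^k/T=m_k+o(1)$ for all $k\in I$. Put $\tau_l:=\mathbf 1\cdot(\zeta_l^j-\zeta_0^j)/|A|$. The first two martingales give

$$\zeta_l^i=\xi(l/L)+o(1),\qquad \zeta_l^j=x_j+\tau_l\mathbf 1+o(1).\tag{8}$$

For $k=i,j$, the average regret in force in turn $l+1$ is $\zeta_l^k+o(1)$. Thus $\tilde W^k_{l+1}=m_k^{q-1}F_k(\zeta_l^k)+o(1)$. The polygons have bounded length and mesh $o(1)$. It follows that, up to $o(1)$, $Z_l$ is the sum over $k=i,j$ of $m_k^q$ times the line integral of $F_k$ along the polygon $\zeta_0^k,\dots,\zeta_l^k$.

Line integrals of a continuous field along two uniformly close curves of bounded length, in a fixed ball, are close. For a smooth field this follows by integration by parts, and the general case follows by uniform approximation. Apply this fact to (8). Since $Z_l=o(1)$, we obtain

$$m_i^q\int_0^{l/L}F_i(\xi)\cdot d\xi+m_j^q\,\psi(\tau_l)=o(1),\qquad 
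\psi(\tau):=\int_0^\tau F_j(x_j+s\mathbf 1)\cdot\mathbf 1\,ds.$$

Comparison with (3) yields $\psi(\tau_l)=\psi(r(l/L))+o(1)$. The function $\psi$ is nondecreasing on $\mathbb R$, and its derivative is bounded away from zero on a neighborhood of $r([0,1])$. Therefore

$$\tau_l=r(l/L)+o(1).\tag{9}$$

Now fix $\eta$, $U$, and lower bounds for $M$ and $T/M$, so that all the $o(1)$ terms are sufficiently small. By (8) and (9), after any $l<L$ completed turns the next turn is regular. The opponent therefore completes all $L$ turns. The other categories move by $o(1)$, so the final state lies in $U'$. Finally, for fixed $M$, enlarging $C$ makes the required probability bound vacuous for the finitely many excluded values of $T$. ■
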